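\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,natbib,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{infchar}{Characterization}
\newtheorem*{inffeat}{Features}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sfat}{sfat}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stopst}{\textit{end}}
\newcommand{\proofapp}[1]{\textit{(Proof in Appendix~\ref{#1}.)}}

\begin{document}

\title{Learning Value Ramps over Features:\\ a Characterization by Tropical Rank}
\author{Claude}
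\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which classes of value functions, read out through a maximum as in
Value-Ramp, can be learned in polynomially many episodes when nothing is assumed about
the task except that its optimal values can be represented. The answer is given by two
combinatorial numbers, the tropical rank and the sequential fat-shattering dimension,
and it covers infinite classes and nondeterministic tasks. For the maximum of $d$
weighted features, horizon $H$ and accuracy $\eps$, the number of episodes is
$\widetilde\Theta(d\min(d,H/\eps)/\eps^2)$. When $d\geq H/\eps$, a greedy rule with
natural-number weights attains this bound.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A reinforcement learner that faces many states has to compute its values from features.
\citet{AV16} arrive at this problem at the end of their study of Value-Ramp, a rule
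that backs up the larger of reward and successor value, minus a fixed step. They prove
that the rule finds optimal values on deterministic connected tasks, and that it
eventually avoids rewardless cycles on certain nondeterministic tasks. Both results use
a table, and neither bounds the learning time. They ask what happens on other
nondeterministic tasks, and they propose to store values on features and to let the
highest value choose the action.

Behind this proposal lies a basic question of the field: is a good representation
sufficient for efficient learning \citep{DKWY20}? Suppose that the optimal value
function belongs to a known class, an assumption called realizability. This is enough
on deterministic tasks if the class has small eluder dimension \citep{WV17}. On
stochastic tasks it is enough for aggregated states \citep{DVZ19} and for Lipschitz
values on a small metric space \citep{SS19}, but not for linear functions
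\citep{WAS21}. The general positive results add assumptions that tie the class to the
dynamics \citep{JKALS17,JLM21}. The decision-estimation coefficient and its variants
\citep{FKQR21,AK25,LWZ25} apply very widely, but each is the value of a minimax problem
over environments, which remains to be solved for a given class. To our knowledge, no
combinatorial property of a class was known to decide the question.

We give such a property for every class whose output passes through the two operations
of a ramp: subtracting a known amount and taking a maximum. The tasks may be stochastic
or nondeterministic, with any number of states and actions. Informally, the results are
as follows.

\begin{infchar}[Theorem~\ref{theo:char} and Theorem~\ref{theo:regret}]
Shift each function of the class by a constant. The tropical rank $n$ is the largest
number of shifted functions that can each be the clear winner at some input. The
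sequential fat-shattering dimension $L$ measures how long a binary search in the class
can last. We show that the number of episodes needed for accuracy $\eps$ is at least
about $\max(n/\eps^2,L)$ and at most about $nL/\eps^2$. Apart from logarithms, the
horizon enters only through the margin at which $n$ and $L$ are measured. The agent
that attains the upper bound does not even need realizability: it competes with every
function in the class that does not overestimate its own backup.
\end{infchar}

\begin{inffeat}[Theorem~\ref{theo:rule} and Theorem~\ref{theo:features}]
Let the value of an action be the highest weight among its features, as Ameloot and Van
den Bussche propose. With $d$ features we find the number of episodes up to logarithmic
factors, for all $d$, horizons and accuracies. For long horizons it is $d^2/\eps^2$, so
the product $nL$ cannot be avoided. When there are many features, a greedy rule that
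lowers one weight by one step at a time is optimal.
\end{inffeat}

\paragraph*{Outline}
Section~\ref{sec:model} defines tasks, architectures and the two dimensions.
Section~\ref{sec:general} treats arbitrary architectures, and
Section~\ref{sec:features} treats weighted features. Section~\ref{sec:conclusion} lists
open problems. Throughout, $C$ denotes a sufficiently large absolute constant. There is
no discounting; the letter $\gamma$ denotes a margin.

\section{Ramp architectures}\label{sec:model}

\subsection{Tasks formalized}

A \emph{task} with horizon $H$ has finitely many states, each with a finite nonempty
set of actions. Each state-action pair has a nonempty set of \emph{permitted}
distributions, of finite support, over outcomes $(r,s')$. Here $r\geq0$ is a reward,
and $s'$ is a state or the symbol $\stopst$. Every path has at most $H$ transitions and
total reward at most $1$.

The agent plays $T$ episodes and does not know the task. An \emph{environment} picks
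the start state of each episode and, after each action, a permitted distribution from
which the outcome is drawn. Its choices may depend on the whole history. If every pair
has one permitted distribution, the task is a Markov decision process (MDP).
Nondeterminism in the sense of \citet{AV16} corresponds to permitting several point
masses.

For a function $V$ on state-action pairs, put $V[s]=\max_aV(s,a)$ and $V[\stopst]=0$.
The optimal value function is given by $Q^*(s,a)=\inf_P\E_P\big(r+Q^*[s']\big)$, where
$P$ ranges over the permitted distributions.

\subsection{Basic definitions}

An \emph{architecture} is a nonempty set $F$ of functions from a set $\Z$ of
\emph{features} to $[0,\frac14]$. Both $F$ and $\Z$ may be infinite. A \emph{percept}
$x$ consists of a \emph{floor} $b(x)\in[0,1]$ and a finite set $\Phi(x)$ of \emph{cues}
$(z,k)$, where $z\in\Z$ and $k\geq0$ is a \emph{drop}. A function $f\in F$ and a
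\emph{bias} $c\in[0,\frac34]$ give the percept the value
\begin{equation}\label{eq:readout}
  V_{f,c}(x)=\max\Big(\{b(x)\}\cup\{f(z)+c-k\mid (z,k)\in\Phi(x)\}\Big).
\end{equation}
The constants $\frac14$ and $\frac34$ only serve to keep values in $[0,1]$.

A task attaches an arbitrary percept to each state-action pair, and we evaluate a pair
through its percept. The agent sees the rewards and the percepts of the available
actions. Our lower bounds hold even if it also sees the state. With zero floors, zero
bias and a single cue without drop, \eqref{eq:readout} is ordinary function
approximation: $V(s,a)=f(z(s,a))$.

\subsection{Desired properties}

Following the terminology of \citet{AV16}, we call $V$ \emph{$\gamma$-valid} if
\[
  V(s,a)\leq\E_P\big(r+V[s']\big)+\gamma
\]
for every pair $(s,a)$ and every permitted $P$. Let episode $t$ start in $s_1^t$ and
have total reward $R_t$. The \emph{regret} against $V$ is
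\[
  \Reg(V)=\sum_{t=1}^T\big(V[s_1^t]-R_t\big).
\]
A task is \emph{realizable} if $Q^*=V_{f,c}$ for some $f\in F$ and some bias $c$. We
write $N(F,H,\eps)$ for the least $T\geq1$ such that some agent has
$\E\Reg(Q^*)\leq\eps T$ on every realizable task with horizon $H$, in every
environment. It is infinite if there is no such $T$.

\begin{example}[Navigation]
Cut a navigation problem off after $H$ steps, and pay $1-h/H$ if the $h$-th action
reaches the goal. Suppose that $D(s,a)\geq1+\E_P\min_{a'}D(s',a')$ for all permitted
$P$, where $D\geq0$ and the minimum is $0$ at the goal. Write
$\llbracket y\rrbracket=\max(y,0)$. By convexity, the ramp
$\llbracket1-(h-1+D(s,a))/H\rrbracket$, used at step $h$, is $0$-valid. Suppose further
that $D(s,a)$ is the least of the numbers $D_z\in[0,H/4]$ attached to the features of
$(s,a)$. Then the ramp has the form \eqref{eq:readout}, with $f(z)=\frac14-D_z/H$, bias
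$\frac34$, drop $(h-1)/H$ and floor $0$.\qed
\end{example}

\subsection{Two dimensions}

\begin{definition}[Tropical rank]
Functions $f_1,\ldots,f_n$ on a common domain are \emph{$\gamma$-independent} if there
are inputs $z_1,\ldots,z_n$ and real shifts $\sigma_1,\ldots,\sigma_n$ with
\[
  f_i(z_i)-\sigma_i\geq f_j(z_i)-\sigma_j+\gamma\qquad\text{for all }j\neq i.
\]
We write $\rank_\gamma(F)$ for the supremum of the sizes of $\gamma$-independent
families in $F$.
\end{definition}

This is the tropical rank of \citet{DSS05}, with a margin. It is also a one-sided
relative of the star number \citep{HY15}.

\begin{definition}[Sequential fat-shattering dimension; \citealp{RST15}]
Label the inner nodes of a complete binary tree with pairs
$(z,y)\in\Z\times\mathbb R$. The tree is \emph{$\gamma$-shattered} by $F$ if for each
path from the root to a leaf, some $f\in F$ has $f(z)\leq y$ at all left turns and
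$f(z)\geq y+\gamma$ at all right turns. We write $\sfat_\gamma(F)$ for the supremum of
the depths of such trees, and put $\sfat_\gamma(\emptyset)=-1$.
\end{definition}

Both numbers are nonincreasing in $\gamma$, and $\sfat_\gamma(F)\leq\log_2|F|$.

\begin{example}[Neither dimension bounds the other]
The $n$ functions on $\{1,\ldots,n\}$ that are $\frac14$ at one point and $0$ elsewhere
have rank $n$ and dimension at most $1$, for $\gamma\leq\frac14$. The class of all
nondecreasing functions from $\mathbb R$ to $[0,\frac14]$ contains the thresholds, so
its dimension is infinite for these $\gamma$. Yet its rank is at most $1/(4\gamma)$.
Indeed, sort an independent family by $z_i$ and put $y_i=f_i(z_i)-\sigma_i$. Then
$y_{i+1}\geq y_i+\gamma$ by monotonicity, while $y_1\geq y_n-\frac14+\gamma$.\qed
\end{example}

\begin{example}[Linear functions]
Let $f_\theta(z)=(1+\langle\theta,z\rangle)/8$ for unit vectors
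$\theta,z\in\mathbb R^d$. There are $2^{\Omega(d)}$ unit vectors with pairwise inner
products at most $\frac12$, and their functions are $\frac1{16}$-independent. So the
rank is exponential, although the class has only $d$ parameters.\qed
\end{example}

\section{Learning with an arbitrary architecture}\label{sec:general}

\subsection{Characterization result}

\begin{theorem}[Characterization]\label{theo:char}
Let $F$ be any architecture, let $0<\eps\leq\frac1{28}$, and put $\gamma=\eps/H$. Then
\[
  \frac1C\max\left(\frac{\rank_{21\gamma}(F)-1}{\eps^2},\
       \frac{\sfat_{21\gamma}(F)}{\ln(H+1)}\right)
  \ \leq\ N(F,H,\eps)\ \leq\ \frac{CD}{\eps^2}\ln^2\frac{DH}{\eps},
\]
where $D=\rank_{\gamma/48}(F)\,(\sfat_{\gamma/48}(F)+1)$. The lower bound already holds
for MDPs.
\end{theorem}
\noindent The proof is given in Section~\ref{proof:char}. Using the lower bound with
$H=1$ and the upper bound with arbitrary $H$, we obtain:

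\begin{corollary}\label{cor:equiv}
For a sequence of architectures $F_1,F_2,\ldots$, the following are equivalent:
\begin{enumerate}
\item $N(F_d,H,\eps)$ is bounded by a polynomial in $d$, $H$ and $1/\eps$;
\item $N(F_d,1,\eps)$ is bounded by a polynomial in $d$ and $1/\eps$;
\item $\rank_\gamma(F_d)$ and $\sfat_\gamma(F_d)$ are bounded by a polynomial in $d$
and $1/\gamma$.
\end{enumerate}
For a single architecture, the same equivalence holds with ``finite for all values of
the parameters'' in place of the polynomial bounds.
\end{corollary}

So an architecture that can be learned on one-step tasks can be learned on all tasks.
The upper bound comes from a stronger statement.

\begin{theorem}[Regret]\label{theo:regret}
Let $\gamma,\delta\in(0,\frac12]$, and suppose that $n=\rank_\gamma(F)$ and
$L=\sfat_\gamma(F)$ are finite. For all $T$ and $H$ there is an agent with the
following guarantee. For every task with horizon $H$, every environment and every
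$\gamma$-valid $V_{f,c}$, with probability at least $1-\delta$,
\[
  \Reg(V_{f,c})\leq C\sqrt{n(L+1)T}\,\ln\frac{nHT}{\gamma\delta}+24\gamma HT.
\]
\end{theorem}
\noindent The proof is given in Section~\ref{proof:regret}.

\begin{remark}[Assumptions]
The upper bounds cover ordinary function approximation, since floors and drops are
optional. The lower bounds use floors and drops, and we claim no converse without them.
For linear classes such a converse is the harder theorem of \citet{WAS21}. The agent of
Theorem~\ref{theo:regret} is not computationally efficient in general.\qed
\end{remark}

\subsection{Concrete algorithm}\label{sub:alg}

Fix $\gamma$, $n$ and $L$ as in Theorem~\ref{theo:regret}. The agent keeps a population
of bettors, each with a value function and some wealth. It acts greedily on an upper
envelope of their functions, and those who agree with the envelope bet on its temporal
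differences. We first describe the ingredients.

\paragraph*{Envelopes}
The next property is the core of the argument. After a small part of the population is
shifted down, the envelope is nearly touched at \emph{every} input by a sizable part.

\begin{property}\label{prop:envelope}
Let $(V_e)$ be a finite family of functions with values in $[0,1]$, no $n'+1$ of which
are $\alpha$-independent. Let $p$ be a probability distribution on the indices, with
positive weights, and let $0<m'\leq1/(2n'+1)$. There are shifts $\sigma_e\geq0$ such
that $W=\max_e(V_e-\sigma_e)$ satisfies:
\begin{enumerate}
\item $p\{e\mid\sigma_e>0\}<2n'm'$;
\item $p\{e\mid V_e(x)-\sigma_e>W(x)-2\alpha\}\geq m'$ for every input $x$.
\end{enumerate}
\end{property}
\noindent The proof is given in Section~\ref{sub:envelope}.

\paragraph*{Payoffs}
For $0<\beta\leq\frac1{64}$, put $\psi(y)=y+\beta y^2$. The curvature of $\psi$ makes a
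favorable bet pay for its own variance.

\begin{property}\label{prop:payoff}
Let $Y\in[-1,3]$ be a constant and $Y'\in[-1,3]$ a random variable, and put
$\Delta=\psi(Y')-\psi(Y)$. Then $|\Delta|\leq5$. If $\E Y'\geq Y$, then
$\E\Delta\geq\frac\beta2\E\Delta^2$. \proofapp{app:payoff}
\end{property}

\paragraph*{Bettors}
For nonempty $G\subseteq F$, define the prediction
\[
  \hat f_G(z)=\sup\big\{y\in[0,\tfrac14]\ \big|\
     \sfat_\gamma\{f\in G\mid f(z)\geq y\}=\sfat_\gamma(G)\big\}.
\]
The two \emph{children} of $G$ at $z$ are $\{f\in G\mid f(z)\geq\hat f_G(z)+2\gamma\}$
and $\{f\in G\mid f(z)\leq\hat f_G(z)-2\gamma\}$. We call $G$ \emph{settled} if for any
$n+1$ features, some $f\in G$ differs from $\hat f_G$ by less than $2\gamma$ at all of
them. Otherwise, $G$ is the union of its children at some $n+1$ features. A
\emph{bettor} $e$ has a class $G$, a bias $c$ and a positive wealth. Its value function
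$V_e$ is given by \eqref{eq:readout}, with $\hat f_G$ in place of $f$.

\begin{property}\label{prop:settled}
Each child of $G$ has smaller $\sfat_\gamma$ than $G$. Moreover, no $n+2$ bettors with
settled classes have $5\gamma$-independent value functions on the set of all percepts.
\proofapp{app:settled}
\end{property}

\paragraph*{Sampling cues}
A state may show any number of cues. The rank lets us replace them by a short random
list.

\begin{property}\label{prop:sample}
Every finite nonempty set $\Phi$ of cues carries a probability distribution with the
following property. For each $f\in F$, a random cue $(z,k)$ satisfies
$f(z)-k>\max_{(z',k')\in\Phi}(f(z')-k')-\gamma$ with probability at least $1/(2n)$.
\proofapp{app:sample}
\end{property}

\paragraph*{The agent}
Put $\varphi(X)=1-X+2X^2$ and
\begin{gather*}
  \nu=\lceil2n\ln(2T/\delta)\rceil,\qquad J=2H(\nu+1)(T+1),\qquad \ell=2+\ln T,\\
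  \Lambda=1+\ln\frac2{\gamma\delta}+L(2+\ln J),\quad
  u_0=\sqrt{\frac{3072(n+1)\Lambda}{T\ell}},\quad
  \lambda=\frac{u_0}{3072(n+1)}.
\end{gather*}
We assume $u_0\leq1$ and $20\gamma H\leq1$. Otherwise the bound of
Theorem~\ref{theo:regret} exceeds $T$, and any agent satisfies it. Initially there is
one bettor with class $F$ and wealth $\gamma$ for each bias that is a multiple of
$\gamma$. A \emph{child} of a bettor is a new bettor with the same bias, whose class is
a nonempty child of the parent's class. It receives a fraction $1/J$ of the parent's
wealth. Each episode has five stages.
\begin{enumerate}
\item \emph{Settle.} While some bettor is not settled, replace it by its children at
$n+1$ features that witness this. The process stops by Property~\ref{prop:settled}.

\item \emph{Choose an envelope.} Observe the start state $s_1$, and multiply the wealth
of each bettor $e$ by $\exp(\lambda V_e[s_1])$. Let $p$ be the normalized wealth, and
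let $q(u)$ be the largest $y$ with $p\{e\mid V_e[s_1]\geq y\}\geq u$. Choose
$u\in[u_0,1]$ maximizing $q(u)-u_0/u$, which is possible because $q$ is a nonincreasing
left-continuous step function. Put
\[
  m=\frac u{6(n+1)},\qquad\beta=\frac{u_0}{64u},\qquad\eta=\frac\beta8,
  \qquad\text{so that }\eta m=\lambda.
\]
Obtain $W$ from Property~\ref{prop:envelope}, on the set of all percepts, with
$n'=n+1$, $\alpha=5\gamma$ and $m'=2m$.

\item \emph{Act and bet.} Start with $Y_1=0$ and with an account $X_e=0$ for each
bettor. In state $s_h$, take an action whose percept $x_h$ maximizes $W$. Observe
$(r_h,s_{h+1})$, and put
\[
  Y_{h+1}=Y_h+r_h+W[s_{h+1}]-W[s_h]+20\gamma.
\]
A bettor is \emph{retired} once $|X_e|>\frac18$. If the retired bettors have $p$-mass
above $m$ before step $h$, betting is closed for the rest of the episode. Otherwise,
the unretired bettors with $V_e(x_h)-\sigma_e>W(x_h)-10\gamma$ have mass $m/\theta_h$
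for some $\theta_h\in(0,1]$. Each of them adds
$\eta\theta_h(\psi(Y_{h+1})-\psi(Y_h))$ to its account.

\item \emph{Pay.} When the episode ends, divide the wealth of each $e$ by
$\varphi(X_e)$.

\item \emph{Branch.} For each visited state that shows any cue, draw $\nu$ cues
independently from Property~\ref{prop:sample}, applied to the cues of all its actions.
Each bettor $e$ gets its children at the drawn features. For each $h$, it also gets its
children at the feature of one cue attaining $V_e(x_h)$, if there is such a cue. The
parent keeps a fraction $T/(T+1)$ of its wealth.
\end{enumerate}

\begin{remark}[Sources of the ingredients]
Betting as a way to test hypotheses follows \citet{SV01}, and \citet{AK25} run a market
of bettors to estimate nondeterministic models. The factor in stage~2 is the optimistic
weighting of \citet{Z22}. The prediction $\hat f_G$ and the branching come from online
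learning \citep{L88,BPS09,RST15}. Settled classes adapt the irreducible classes of
\citet{GGKM21}. Property~\ref{prop:envelope} is related to the balanced points that
\citet{CLY24} use to find fixed points of contractions.\qed
\end{remark}

\subsection{Proof of Theorem~\ref{theo:regret}}\label{proof:regret}

\subsubsection{Proof intuition}

If the agent earns less than its envelope promised, the temporal differences have a
negative sum. Someone has bet on each of them, so the population loses wealth. A bettor
with a valid function is safe. Its shifted function lies below the envelope at every
successor and nearly touches it at the current pair, so its bet is favorable whatever
the dynamics are. Since the population is at least as rich as this bettor, the agent
cannot fall short very often.

\subsubsection{Obtain an envelope}\label{sub:envelope}

We use a weighted form of Tur\'an's theorem.

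\begin{lemma}\label{lem:turan}
Let $p$ assign positive weights to a finite set, let $U$ be a subset, and let $m'>0$
and $n'\geq1$. Suppose each $e\in U$ has a set $\Gamma(e)\ni e$ with
$p(\Gamma(e))<m'$. Call $I\subseteq U$ \emph{free} if $e'\notin\Gamma(e)$ for all
distinct $e,e'\in I$. If all free sets have size at most $n'$, then $p(U)<2n'm'$.
\proofapp{app:turan}
\end{lemma}

\begin{proof}[Proof of Property~\ref{prop:envelope}]
Start with all shifts zero. Call $e$ \emph{isolated at $x$} if
\[
  p\{e'\mid V_{e'}(x)-\sigma_{e'}>V_e(x)-\sigma_e-2\alpha\}<m'.
\]
While some $e$ is isolated at some $x$, add $\alpha$ to $\sigma_e$ and record $x_e=x$.
Directly after this change, the set
\[
  \Gamma(e)=\{e'\mid V_{e'}(x_e)-\sigma_{e'}>V_e(x_e)-\sigma_e-\alpha\}
\]
equals the set that showed $e$ to be isolated, so it has mass below $m'$. Later changes
to other shifts can only make $\Gamma(e)$ smaller. Hence, at all times, every $e$ with
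$\sigma_e>0$ has $p(\Gamma(e))<m'$. A free set of such indices is
$\alpha$-independent, with inputs $x_e$ and the current shifts. By
Lemma~\ref{lem:turan}, item~1 holds at all times.

In particular, the unshifted indices always have mass above $m'$, so an index with
$\sigma_e\geq1$ is never isolated. The process therefore stops. Item~2 follows because
the index attaining $W(x)$ is then not isolated at $x$.
\end{proof}

\subsubsection{Total wealth}

The initial wealth is at most $1$. Stages 1 and 5 do not increase the total, by the
choice of $J$. Consider an episode of length $\tau$ with total reward $R$. Some bettor
is unshifted, so $W$ has values in $[0,1]$. Since
\[
  Y_{h+1}=r_1+\cdots+r_h+W[s_{h+1}]-W[s_1]+20\gamma h,
\]
all $Y_h$ lie in $[-1,3]$. An account changes by at most $5\eta\leq\frac5{512}$ per
step, so always $|X_e|\leq\frac16$. On this range
\begin{equation}\label{eq:phi}
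  1/\varphi(X)\leq1+X-X^2/2,
\end{equation}
because $(1+X-X^2/2)\varphi(X)=1+X^2(\frac12+\frac52X-X^2)\geq1$.

\begin{property}\label{prop:total}
In each episode, the logarithm of the total wealth increases by at most
$\lambda(R+20\gamma H+u_0\ell)$.
\end{property}
\begin{proof}
Let $\mu=\sum_ep(e)V_e[s_1]$. Stage~2 multiplies the total by
$1/\sum_ep(e)\exp(-\lambda V_e[s_1])$, which is at most $\exp(\lambda\mu)$ by Jensen's
inequality.

Suppose bets are placed in the first $j$ steps. The stakes have the same total in each
step, so the payoffs telescope:
\[
  \sum_ep(e)X_e=\eta m\,\psi(Y_{j+1})\leq\lambda(Y_{j+1}+9\beta).
\]
If $j<\tau$, then $Y_{j+1}\leq Y_{\tau+1}+4$, and the retired bettors give
$\sum_ep(e)X_e^2/2\geq m/128\geq4\lambda$. So, whether or not $j=\tau$,
inequality~\eqref{eq:phi} shows that stage~4 multiplies the total by at most
\[
  1+\lambda(Y_{\tau+1}+9\beta)\leq1+\lambda(R+20\gamma H-W[s_1]+u_0/u).
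\]

The shifted bettors have mass below $4(n+1)m<u$, so $W[s_1]\geq q(u)$. Let
$q_0=q(u)-u_0/u$, and note that $q_0\geq-1$. By the choice of $u$, we have
$q(v)\leq q_0+u_0/v$ for $v\geq u_0$. For $v<u_0$ we have $q(v)\leq1\leq q_0+2$. As
$u_0\geq1/T$,
\[
  \mu=\int_0^1q(v)\,dv\leq q_0+u_0\big(2+\ln(1/u_0)\big)\leq q_0+u_0\ell.
\]
Multiplying the factors of stages 2 and 4 gives the claim.
\end{proof}

\subsubsection{A wealthy lineage}

Let $V^*=V_{f,c}$ be $\gamma$-valid. We call an episode \emph{accurate} for bettor $e$
if at all its steps
\begin{equation}\label{eq:accurate}
  V_e[s_h]\geq V^*[s_h]-4\gamma\qquad\text{and}\qquad V_e(x_h)\leq V^*(x_h)+4\gamma.
\end{equation}
We follow a lineage of bettors whose classes contain $f$, beginning with an initial
bettor whose bias is within $\gamma$ of $c$. When the current bettor is replaced in
stage~1, we move to a child containing $f$. After an inaccurate episode we move to a
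child containing $f$, if stage~5 has produced one. The bettor $e_t$ of episode $t$ is
thus determined before that episode starts. By Property~\ref{prop:settled}, there are
at most $L$ moves in total.

\begin{property}\label{prop:few}
With probability at least $1-\delta/2$, at most $L$ episodes $t$ are inaccurate for
$e_t$.
\end{property}
\begin{proof}
Let $e=e_t$ have class $G$. Suppose $V_e(x_h)>V^*(x_h)+4\gamma$. Then $V_e(x_h)$ exceeds
the floor, and every cue $(z,k)$ attaining it has $\hat f_G(z)>f(z)+3\gamma$. So
stage~5 produces a child containing $f$.

Suppose $V_e[s_h]<V^*[s_h]-4\gamma$. Then $V^*[s_h]$ exceeds all floors at $s_h$, so a
cue attains it. Every cue $(z,k)$ at $s_h$ with $f(z)+c-k>V^*[s_h]-\gamma$ has
$f(z)>\hat f_G(z)+2\gamma$. By Property~\ref{prop:sample}, the $\nu$ draws miss all
these cues with probability at most $e^{-\nu/(2n)}\leq\delta/(2T)$.

So, with probability at least $1-\delta/2$, every inaccurate episode causes a move.
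\end{proof}

\begin{property}\label{prop:fair}
There are random variables $\hat X_t\in[-\frac16,\frac16]$ such that
$\E\prod_{t\leq T}\varphi(\hat X_t)\leq1$, and such that $\hat X_t$ is the final
account of $e_t$ whenever episode $t$ is accurate for $e_t$.
\end{property}
\begin{proof}
Fix an episode and put $e=e_t$. We keep a shadow account $\hat X$, initially $0$. It
changes in step $h$ only if $e$ bets in that step and \eqref{eq:accurate} holds at
steps $1,\ldots,h$. Both conditions are known before the outcome of step $h$ is drawn.
The change is computed as for $X_e$, except that $W[s_{h+1}]$ is replaced by
\[
  \hat W[s_{h+1}]=\max\big(W[s_{h+1}],\,V^*[s_{h+1}]-\sigma_e-4\gamma\big)\in[0,1].
\]
Since $W\geq V_e-\sigma_e$, this replacement has no effect if the episode ends, or if
the first inequality of \eqref{eq:accurate} holds at $s_{h+1}$. So $\hat X=X_e$ as long
as \eqref{eq:accurate} has held, and $\hat X$ is frozen afterwards. Let $\hat X_t$ be
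its final value.

Consider a step in which $\hat X$ changes, and condition on the past and on the
distribution picked by the environment. We use validity, then \eqref{eq:accurate}, and
then the fact that $e$ bets:
\begin{align*}
  \E\big(r_h+\hat W[s_{h+1}]\big)&\geq V^*(x_h)-\sigma_e-5\gamma\\
   &\geq V_e(x_h)-\sigma_e-9\gamma\ \geq\ W[s_h]-19\gamma.
\end{align*}
Hence Property~\ref{prop:payoff} applies. As $\beta/2=4\eta$ and $\theta_h\leq1$, the
change $\xi$ of the shadow account satisfies $\E\xi\geq4\E\xi^2$. Before the change we
have $\hat X\leq\frac18$, so
\[
  \E\varphi(\hat X+\xi)-\varphi(\hat X)=-(1-4\hat X)\E\xi+2\E\xi^2\leq0.
\]
Since $\varphi(0)=1$, we get $\E\varphi(\hat X_t)\leq1$ given the earlier episodes. The
claim follows by induction on $t$.
\end{proof}

\subsubsection{Comparing the two wealths}

By Markov's inequality, with probability at least $1-\delta$, the conclusion of
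Property~\ref{prop:few} holds and $\prod_t\varphi(\hat X_t)\leq2/\delta$. On this
event, we bound the logarithm of the final wealth of the lineage.

It starts at $\ln\gamma$. The moves cost at most $L\ln J$, and the factors $T/(T+1)$
cost at most $1$ together. An accurate episode contributes at least
\[
  \lambda\big(V^*[s_1^t]-4\gamma\big)-\ln\varphi(\hat X_t).
\]
An inaccurate episode contributes at least this amount minus $2$, because
$\lambda\leq1$ and $\frac78\leq\varphi\leq\frac{11}9$ on $[-\frac16,\frac16]$. So the
logarithm is at least $\lambda\sum_tV^*[s_1^t]-4\lambda\gamma T-\Lambda$.

The lineage owns at most the total wealth. By Property~\ref{prop:total},
\[
  \Reg(V^*)\leq\frac\Lambda\lambda+Tu_0\ell+24\gamma HT
  \leq111\sqrt{(n+1)\Lambda T\ell}+24\gamma HT.
\]
Finally, $\Lambda\ell\leq C(L+1)\ln^2(nHT/(\gamma\delta))$.\qed

\subsection{Proof of Theorem~\ref{theo:char}}\label{proof:char}

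\subsubsection{Upper bound}

The function $Q^*$ is $0$-valid. Apply Theorem~\ref{theo:regret} with margin
$\eps/(48H)$ and $\delta=\eps/4$. The margin term is $\eps T/2$. Regret never exceeds
$T$, so the failure event adds at most $\eps T/4$ to the expectation. For $T$ of the
stated order, the square-root term is at most $\eps T/4$.

\subsubsection{Lower bound from the rank}\label{sub:lottery}

We spread a bandit problem over $H$ steps. Let $n\geq2$ and $\rho=7\eps\leq\frac14$.
The \emph{lottery task} with best action $i$ has states $h=1,\ldots,H$, start state
$1$, and actions $1,\ldots,n$. With probability $1/H$, action $j$ triggers a lottery.
This ends the episode and pays $1$ with probability $\frac14$, or with probability
$\frac14+\rho$ if $j=i$. Without a lottery, the agent moves to the next state, or to
$\stopst$ if $h=H$. There are no other rewards. Hence
\[
  Q^*(h,i)=v_h,\qquad Q^*(h,j)=v_h-\rho/H\quad(j\neq i),
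\]
where $v_h=(\frac14+\rho)(1-(1-1/H)^{H-h+1})\leq\frac12$ does not depend on $i$.

\begin{property}\label{prop:lottery}
If $i$ is uniformly random, the percepts do not depend on $i$, and
$1\leq T\leq n/(200\rho^2)$, then every agent has $\E\Reg(Q^*)>\eps T$.
\proofapp{app:lottery}
\end{property}

Now let $f_1,\ldots,f_n\in F$ be $21\gamma$-independent, with inputs $z_j$ and shifts
$\sigma_j$. Any two shifts differ by less than $\frac14$, so we may assume that they
lie in $[0,\frac14]$. Put $c_j=\frac34-\sigma_j$. Give the pair $(h,j)$ the floor
$v_h-\rho/H$ and the single cue $(z_j,\,f_j(z_j)+c_j-v_h)$. The drop is nonnegative
because $c_j\geq\frac12$.

Under $V_{f_i,c_i}$, the cue of action $i$ has value $v_h$. By independence, every
other cue has value at most $v_h-21\gamma$, which is below the floor. So
$V_{f_i,c_i}=Q^*$ when the best action is $i$. Property~\ref{prop:lottery} gives
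$N(F,H,\eps)>n/(200\rho^2)$.

\subsubsection{Lower bound from the fat-shattering dimension}

Put $\alpha=21\gamma\leq1/H$, and take an $\alpha$-shattered tree of depth $L$.
Independent fair bits $B_1,\ldots,B_L$ select a path, and with it a function $f\in F$.

For the $i$-th node $(z,y)$ on this path, the task has a corridor of $H$ states with
two actions each. The first action has floor $\frac12$ and no cue. The second has floor
$(1-\alpha)/2$ and the cue $(z,y+\alpha/2)$. Under $V_{f,1/2}$, the first action has
value $\frac12$. The second has value $(1-\alpha)/2$ if the path turns left, and a
value in $[(1+\alpha)/2,\frac34]$ if it turns right. Let $v$ be the larger of the two
values. An action of value $w$ moves on with probability $w/v$, and otherwise ends the
episode without reward. In the last state, it ends the episode and pays $1$ with
probability $w$. Then $Q^*=V_{f,1/2}$.

Fix the coins of the agent. Within an episode it learns nothing until the end, so it
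follows a plan of $H$ actions. If $j$ of them are the worse action, the expected regret
of the episode is at least
\begin{equation}\label{eq:plan}
  v\big(1-(1-\alpha/2)^j\big)\geq\alpha j/8.
\end{equation}

The outcomes depend on the exact values of $f$, so they may reveal later bits. We
therefore skip levels at random. Let $g=\lceil50\ln(H+1)\rceil$ and $T\leq L/g$. Cut
the first $Tg$ positions into $T$ consecutive blocks. Episode $t$ starts in corridor
$i_t$, drawn uniformly and independently from block $t$. Its outcome $O_t$, meaning its
length and reward, takes at most $H+1$ values. For $i$ in block $t$, consider the
mutual information
\[
  I_i=I\big(B_i\,;\,O_1,\ldots,O_{t-1}\ \big|\ B_1,\ldots,B_{i-1},\,i_1,\ldots,i_{t-1}\big).
\]
Conditioning also on $i_t,\ldots,i_T$ does not change $I_i$, and including the
remaining outcomes can only increase it. The chain rule then gives
$\sum_iI_i\leq T\ln(H+1)$. So the $I_i$ have mean at most $\frac1{50}$.

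The plan for episode $t$ is determined by $i_1,\ldots,i_t$, the bits before $i_t$, and
the earlier outcomes. Let $\pi_t$ be the probability of $B_{i_t}=1$ given these. By the
inequalities of Pinsker and Jensen, the average of $\E|\pi_t-\frac12|$ over $t$ is at
most $\frac1{10}$. So, on average, a plan contains the worse action at least $2H/5$
times. By \eqref{eq:plan}, the expected regret is at least $\alpha HT/20>\eps T$. This
holds for all $T\leq L/g$, and hence $N(F,H,\eps)>L/g$.\qed

\section{Greedy learning with features}\label{sec:features}

Let $F_d$ be the set of all functions from $\{1,\ldots,d\}$ to $[0,\frac14]$. In this
architecture each feature has its own weight, and the highest cue determines the value.
A feature-action pair in the sense of \citet{AV16} counts as one feature. Such max-plus
representations have been studied for planning \citep{B19} and for fitted Q-iteration
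\citep{LK24}. Aggregated states are the case of one cue per percept.

\subsection{Concrete algorithm}

The rule has parameters $\beta\in(0,\frac1{64}]$ and $\delta\in(0,\frac12]$. Put
\[
  M=\lceil H/\beta\rceil,\qquad\gamma=1/M,\qquad\Theta=\frac2\beta\ln\frac{d+1}\delta.
\]
Each feature $i$ has a natural number $w_i$, initially $M$, and an account $A_i$,
initially $0$. One more account $A_0$ belongs to the floor. The current value $V(x)$ is
the maximum of $b(x)$ and the numbers $\gamma w_i-k$ for $(i,k)\in\Phi(x)$. Each
episode begins with $Y=0$. In state $s$, the agent does the following.
\begin{enumerate}
\item Take an action whose percept $x$ maximizes $V$. Let $i=0$ if the floor attains
$V(x)$, and otherwise let $i$ be the feature of a cue that attains it.
\item Observe $(r,s')$, and compute $Y'=Y+r+V[s']-V[s]+2\gamma$.
\item Add $\psi(Y')-\psi(Y)$ to $A_i$, and set $Y=Y'$.
\item If $i\neq0$ and $A_i\leq-\Theta$, subtract $1$ from $w_i$ and reset $A_i$ to $0$.
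\end{enumerate}
A feature with $w_i=0$ is never selected, so the weights remain natural numbers.

\begin{remark}[Implementation]
The rule stores $O(d)$ numbers, and a step takes time linear in the number of actions
and cues shown. If $1/\beta$ is an integer and all rewards, floors and drops are
multiples of $\gamma$, then integer arithmetic suffices. A value never falls by more
than one step at a time, a restriction that \citet{AV16} suggest on biological
grounds.\qed
\end{remark}

\subsection{Feature result}

\begin{theorem}[Greedy rule]\label{theo:rule}
For every task with horizon $H$, every environment and every $\gamma$-valid $V_{f,c}$
with $f\in F_d$, the rule has, with probability at least $1-\delta$,
\[
  \Reg(V_{f,c})\leq12\beta T+\frac{CdH}{\beta^2}\ln\frac{2d}\delta.
\]
\end{theorem}
\noindent The proof is given in Section~\ref{proof:rule}.

\begin{theorem}[Number of episodes]\label{theo:features}
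Let $d\geq2$ and $0<\eps\leq\frac1{28}$. Then
\[
  \frac1C\cdot\frac d{\eps^2}\min\Big(d,\frac H\eps\Big)\ \leq\ N(F_d,H,\eps)\ \leq\
  C\,\frac d{\eps^2}\min\Big(d,\frac H\eps\Big)\ln^3\frac{dH}\eps.
\]
If $d\geq H/\eps$, the greedy rule attains the upper bound.
\end{theorem}
\noindent The proof is given in Section~\ref{proof:features}.

\begin{remark}[Tightness of the characterization]
Both dimensions of $F_d$ are at most $d$, up to a logarithm. For $H\geq\eps d$, the
number of episodes is of order $d^2/\eps^2$. So the upper bound of
Theorem~\ref{theo:char} cannot be improved in general, except for logarithmic
factors.\qed
\end{remark}

\subsection{Proof of Theorem~\ref{theo:rule}}\label{proof:rule}

Within an episode the temporal differences telescope, except that each step may lower
$V$ by at most $\gamma$. After $h$ steps, $Y$ therefore equals the reward so far, plus
the value just computed for the successor, minus the initial value $V[s_1]$, plus a
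term in $[0,3\gamma h]$. As $3\gamma H\leq3\beta\leq1$, we always have $Y\in[-1,3]$.
The payoffs of an episode with total reward $R$ add up to $\psi$ of the final $Y$,
which is at most
\begin{equation}\label{eq:episode}
  R-V[s_1]+12\beta.
\end{equation}

Let $V^*=V_{f,c}$. Call the weights \emph{safe} if $\gamma w_i\geq f(i)+c$ for all $i$.
This holds initially, and it implies $V\geq V^*$. Call feature $i$ \emph{critical} if
$\gamma w_i<f(i)+c+\gamma$. Safety can only be lost by lowering a critical feature.

Suppose the weights are safe, and the selected index $i$ is $0$ or a critical feature.
Then
\[
  V[s]=V(x)\leq V^*(x)+\gamma\leq\E\big(r+V^*[s']\big)+2\gamma
  \leq\E\big(r+V[s']\big)+2\gamma.
\]
By Property~\ref{prop:payoff} and the inequality $e^{-y}\leq1-y+y^2$ for $|y|\leq1$,
the payoff $\Delta$ has $\E e^{-\beta\Delta/2}\leq1$.

A feature has account $0$ when it becomes critical. From then on, until safety is lost,
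$e^{-\beta A_i/2}$ is a nonnegative supermartingale, if we ignore the reset. By the
maximal inequality, $A_i$ reaches $-\Theta$ in this period with probability at most
$e^{-\beta\Theta/2}=\delta/(d+1)$. The same holds for $A_0$. So, with probability at
least $1-\delta$, the weights remain safe and $A_0>-\Theta$ throughout.

There are at most $dM$ resets, and each discards a balance above $-\Theta-5$. On the
event above, all final balances exceed $-\Theta$. So all payoffs together are at least
$-(dM+d+1)(\Theta+5)$. Summing \eqref{eq:episode} and using $V[s_1]\geq V^*[s_1]$, we
obtain
\[
  \Reg(V^*)\leq12\beta T+(dM+d+1)(\Theta+5).\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{theo:features}}\label{proof:features}

\paragraph*{Upper bound}
The inputs of an independent family are distinct, so $\rank_\gamma(F_d)\leq d$. The
functions for two different paths of a shattered tree differ by at least $\gamma$ at
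some feature, so $\sfat_\gamma(F_d)\leq d\log_2(1+1/\gamma)$. Theorem~\ref{theo:char}
now gives $Cd^2\eps^{-2}\ln^3(dH/\eps)$ episodes. Theorem~\ref{theo:rule}, with
$\beta=\eps/24$ and $\delta=\eps/4$, gives $CdH\eps^{-3}\ln(d/\eps)$ episodes.

\paragraph*{Lower bound}
We make the agent find the highest feature, then the second highest, and so on. Put
$\rho=7\eps$, $\alpha=\rho/H$ and
$P=\min(\lfloor d/2\rfloor,\lfloor1/(4\alpha)\rfloor)\geq1$. Draw distinct features
$i_1,\ldots,i_P$ uniformly at random. Let $f(i_j)=\frac14-(j-1)\alpha$, let $f$ be zero
elsewhere, and let $c=\frac34$.

The task consists of $P$ lottery tasks from Section~\ref{sub:lottery}. In the $j$-th
one, the actions are the features other than $i_1,\ldots,i_{j-1}$, and the best action
is $i_j$. There are at least $d/2+1$ actions. In state $h$, action $i$ has floor
$v_h-\alpha$ and the cue $(i,\,1-(j-1)\alpha-v_h)$. The cue of $i_j$ has value $v_h$.
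Every other available feature has weight at most $f(i_j)-\alpha$, so its cue does not
exceed the floor. Hence $Q^*=V_{f,c}$.

The environment presents the lottery tasks in order, each for
$T_0=\lfloor d/(400\rho^2)\rfloor$ episodes. Given everything before the $j$-th phase,
$i_j$ is uniform among the available actions, and the percepts of that phase do not
depend on it. Property~\ref{prop:lottery} therefore applies to each phase, also when
the last one is cut short. So the expected regret exceeds $\eps T$ for all
$1\leq T\leq PT_0$. This proves the bound if $T_0\geq1$. If $T_0=0$, then $d/\eps^2$ is
at most an absolute constant, and the bound follows from $N\geq1$.\qed

\section{Conclusion and further work}\label{sec:conclusion}

For values read out through a maximum, realizability suffices for learning exactly when
the tropical rank and the sequential fat-shattering dimension are small. The proposal
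to let the highest feature decide meets this condition, whereas a linear combination of
the same number of features does not. Several questions remain.

\paragraph*{Random start states}
The lower bound from the rank uses an MDP with one start state. The other two lower
bounds present start states in a chosen order. We do not know whether the rank alone
gives a polynomial upper bound for MDPs with independent, identically distributed start
states.

\paragraph*{An exact dimension}
The bounds of Theorem~\ref{theo:char} can differ by a square. A single dimension that
determines $N$ up to logarithms would have to record how often a large independent
family can be presented in succession, as in Section~\ref{proof:features}.

\paragraph*{Computation}
The greedy rule is efficient, but it is optimal only when $d\geq H/\eps$. It would be
interesting to reach $\widetilde O(d^2/\eps^2)$ episodes in polynomial time.

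\paragraph*{Readouts without floors}
Without floors, the rewards of poor actions may reveal which function is the true one.
A combinatorial characterization for that setting would have to account for this
additional information.

\appendix
\section*{Appendix}

\section{Proof details of Theorem~\ref{theo:regret}}

\subsection{Proof of Lemma~\ref{lem:turan}}\label{app:turan}

For any nonempty $U'\subseteq U$,
\[
  \sum_{e'\in U'}p(e')\,p\{e\in U'\mid e'\in\Gamma(e)\}
  =\sum_{e\in U'}p(e)\,p(\Gamma(e)\cap U')<m'p(U').
\]
So some $e'\in U'$ has $p\{e\in U'\mid e'\in\Gamma(e)\}<m'$. Select $e'$, and delete
this set and $\Gamma(e')$ from $U'$. This removes $e'$ itself, and mass less than $2m'$
in total. Start with $U'=U$ and repeat until nothing is left. The selected elements
form a free set, so there are at most $n'$ rounds.\qed

\subsection{Proof of Property~\ref{prop:payoff}}\label{app:payoff}

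Put $D=Y'-Y$, so that $|D|\leq4$. We have $\Delta=D(1+\beta(Y+Y'))$, and the second
factor lies in $(0,1.1)$. Hence $|\Delta|\leq5$ and $\Delta^2\leq2D^2$. Also
$\Delta=(1+2\beta Y)D+\beta D^2$, with $1+2\beta Y>0$. If $\E D\geq0$, then
$\E\Delta\geq\beta\E D^2\geq\frac\beta2\E\Delta^2$.\qed

\subsection{Proof of Property~\ref{prop:settled}}\label{app:settled}

\paragraph*{Children}
Put $y=\hat f_G(z)$. The upper child has smaller dimension by the definition of $y$.
The class $\{f\in G\mid f(z)\geq y-\gamma\}$ has the same dimension as $G$. If the
lower child also had this dimension, a new root labeled $(z,y-2\gamma)$ would give a
deeper tree shattered by $G$. This is impossible.

\paragraph*{Independence}
Suppose $n+2$ settled bettors, with classes $G_i$ and biases $c_i$, are
$5\gamma$-independent, with percepts $x_i$ and shifts $\sigma_i$. If the value of
bettor $i$ at $x_i$ is the floor, then $\sigma_i<\sigma_j$ for all $j\neq i$, because
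every value at $x_i$ is at least the floor. So this happens for at most one $i$. Keep
$n+1$ other bettors, and let $(z_i,k_i)$ be a cue attaining the value of bettor $i$ at
$x_i$. For $j\neq i$,
\[
  \hat f_{G_i}(z_i)+c_i-\sigma_i\geq\hat f_{G_j}(z_i)+c_j-\sigma_j+5\gamma.
\]
Each $G_i$ is settled, so it contains some $f_i$ within $2\gamma$ of $\hat f_{G_i}$ at
all the $n+1$ features $z_j$. These $f_i$ are $\gamma$-independent, with shifts
$\sigma_i-c_i$. This contradicts $\rank_\gamma(F)=n$.\qed

\subsection{Proof of Property~\ref{prop:sample}}\label{app:sample}

For $f\in F$, let $\sigma_f=\max_{(z,k)\in\Phi}(f(z)-k)$, attained at $(z_f,k_f)$. Let
$\Phi_f=\{(z,k)\in\Phi\mid f(z)-k>\sigma_f-\gamma\}$. There are finitely many sets
$\Phi_f$, and we keep one function for each. By the minimax theorem, it suffices to
show that for every distribution $p$ on these functions, some cue lies in $\Phi_f$ with
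probability at least $1/(2n)$.

Suppose not. On the support of $p$, the sets
$\Gamma(f)=\{g\mid(z_f,k_f)\in\Phi_g\}$ then have mass below $1/(2n)$. If
$g\notin\Gamma(f)$, then
\[
  g(z_f)-\sigma_g+\gamma\leq k_f=f(z_f)-\sigma_f.
\]
So free sets are $\gamma$-independent, and they have size at most $n$.
Lemma~\ref{lem:turan} gives total mass below $1$, a contradiction.\qed

\section{Proof details of Theorem~\ref{theo:char}}

\subsection{Proof of Property~\ref{prop:lottery}}\label{app:lottery}

We follow the standard argument of \citet{ACFS02}. Let $\E_i$ refer to the task with
best action $i$, and $\E_0$ to the task in which every lottery pays with probability
$\frac14$. Let $T_j$ count the lotteries triggered by action $j$. An episode contains a
lottery with probability $\kappa=1-(1-1/H)^H\geq1-1/e$, whatever the agent does. So the
expected regret in task $i$ is $\rho(\kappa T-\E_iT_i)$.

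The Kullback--Leibler divergence from a coin with mean $\frac14$ to a coin with mean
$\frac14+\rho$ is at most $\rho^2/((\frac14+\rho)(\frac34-\rho))\leq6\rho^2$. By the
chain rule and Pinsker's inequality,
\[
  \E_iT_i\leq\E_0T_i+T\rho\sqrt{3\,\E_0T_i}.
\]
Average over $i$, using $\sum_i\E_0T_i=\kappa T$ and concavity. The mean of $\E_iT_i$
is at most $\kappa T/2+T\rho\sqrt{3T/n}\leq\kappa T/2+T/8$. So the mean regret is at
least $\rho T(\kappa/2-\frac18)>\rho T/7=\eps T$.\qed

\end{document}
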